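# Paying for Surprises, Not for Steps: Instance-Tight Privacy Accounting for Logistic signSGD and Additive Exponential Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang, Hwang and Yang (2024) proposed Logistic noise for private signSGD in order to train for longer on one privacy budget. Worst-case accounting charges for every step, although a nearly certain sign leaks almost nothing. The true leakage depends on the private data, so it cannot be used directly as a guarantee.

We close this gap for every adaptive sequence of exponential mechanisms whose scores are sums of per-record terms of small range. Each record pays the squared error of a forecast of its own score, and is retired when its budget is spent. The result is differentially private on all datasets, for any number of steps. Its privacy curve is Gaussian up to an exponentially small term.

A variant that occasionally draws a second sample is tight on each instance. Wherever the original transcript's leave-one-out leakage is within budget with high probability, it reproduces that transcript. Wherever some record's leakage is above budget with high probability, no equally private algorithm can reproduce the transcript both with and without that record. The two thresholds agree up to a factor that tends to one as the range shrinks.

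This tightness theorem assumes no secret subsampling. We prove a separate privacy bound for signSGD with Poisson minibatches. We also show that, in the small-range limit, Logistic noise is the most accurate symmetric noise with a continuous positive density that supports the forecast guarantee. Gaussian noise supports no such guarantee uniformly in the number of steps.

## 1. Introduction

Private training has a limited number of steps, because the moments accountant (Abadi et al., 2016) adds a fixed cost for each one. Jang et al. (2024) asked whether signSGD, which releases only signs, admits a noise that makes the budget last longer. They observed that Logistic noise followed by a sign is an exponential mechanism, and called the resulting algorithm DP-signLoSGD.

A fixed cost per step has to cover a gradient of zero, where the sign is a fair coin. At a large gradient the sign is almost determined, and one record barely affects it. Other exponential mechanisms behave similarly. A concentrated posterior, or a vote with a clear winner, leaks much less than its worst case.

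These savings are difficult to claim. They depend on all the records, and a stopping rule that inspects them leaks information itself. This leads to our question:

"*Can the privacy that an algorithm actually has on its dataset be made into a worst-case guarantee, at no loss?*"

The answer is yes for exponential mechanisms with additive scores of small range. What a step leaks about a record is essentially the variance of that record's score. This variance can be estimated from the published outputs and that record alone.

**Novelty** Sparse vector methods make predictable answers free, but their existing analyses charge for an unpredicted answer at a worst-case or linear rate. Individual filters charge squared sensitivities, but do so at every step. Our accountant charges the squared *realized residual*, with the sharp constant. To our knowledge, it is the first worst-case accountant for these mechanisms that matches their per-instance leakage.

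**Summary of our findings** Let κ bound the range of one record's score in one step.

- **Privacy for any number of steps (Theorem 3.3).** A budget $B$ on squared residuals gives nearly the privacy of one Gaussian mechanism with parameter $\sqrt B$, provided κ is small.
- **Tightness on each instance (Theorem 3.4).** For small κ and no secret subsampling, the certified privacy matches the actual leave-one-out privacy of the full transcript.
- **Minibatches (Theorem 3.6).** With Poisson sampling, DP-signLoSGD can be charged for its weighted sign flips, and it keeps amplification by sampling.
- **Optimality of Logistic noise (Theorem 3.7).** Consider symmetric noises with continuous positive densities that have the same forecast guarantee as $\kappa\to0$. Among them, Logistic noise minimizes the sign error at every gradient value.

Section 4 gives two consequences. Privacy is bounded by the compressed length of the signs. Also, on well-behaved datasets of size $n$, one can release $\Omega(n/\log n)$ samples from a non-convex Gibbs posterior, while bounded-range composition allows $O(1)$.

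## 2. Backgrounds and Related Works

### 2.1. Differential Privacy

Datasets are finite multisets. Two are adjacent if one is obtained from the other by adding a record. Put
$$H_\epsilon(Q,P)=\sup_E\,[Q(E)-e^\epsilon P(E)].$$
An algorithm is $(\epsilon,\delta)$-DP if $H_\epsilon(Q,P)\le\delta$ for its output laws on every ordered pair of adjacent datasets. Its moments are
$$\alpha(\lambda)=\sup\log\mathbb E_P[(dP/dQ)^\lambda],$$
where the supremum is over the same pairs.

The Gaussian privacy curve (Dong et al., 2022) is
$$\delta_\mu(\epsilon)=H_\epsilon(\mathcal N(0,1),\mathcal N(\mu,1))=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).$$
It is continuous and strictly increasing in μ, with limit $\delta_\infty=1$.

### 2.2. Additive Exponential Mechanisms

**Definition 2.1 (Additive protocol).** An additive protocol $\mathcal A$ of range κ runs for $T$ steps. At step $t$, it uses $y_1,\dots,y_{t-1}$ to choose a probability measure $\nu_t$ and a score $u_t(z,y)$ such that
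$$\sup_y u_t(z,y)-\inf_y u_t(z,y)\le\kappa\quad\text{for every possible record }z.$$
On dataset $D$, it then publishes a sample $y_t$ from
$$\pi_t^D(dy)\propto\exp\Big(\sum_{z\in D}u_t(z,y)\Big)\,\nu_t(dy).\tag{1}$$

Output spaces are standard Borel, and all choices are measurable. The horizon $T$ is finite but arbitrary. It appears in none of our privacy bounds.

### 2.3. DP-signLoSGD

Let $\tilde g_t(z)\in\mathbb R^N$ be the gradient of record $z$, clipped to Euclidean norm $C$. For a noise scale $s$, put
$$\Delta_{t,i}(z)=\frac{\tilde g_{t,i}(z)}{sC},\qquad x_{t,i}=\sum_z\Delta_{t,i}(z).$$
DP-signLoSGD publishes $y_{t,i}=\mathrm{sign}(x_{t,i}+\xi_{t,i})$, with independent standard Logistic variables $\xi_{t,i}$. It then moves the parameters along $-y_t$.

The law of $y_{t,i}$ is proportional to $e^{x_{t,i}y/2}$. Treating each coordinate as a step, the full-batch algorithm is an additive protocol with
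$$u(z,y)=\Delta_{t,i}(z)\,y/2,\qquad \kappa=\sup|\Delta_{t,i}(z)|\le1/s.$$
Clipping single coordinates as well makes κ smaller.

### 2.4. Related Accountants

**Fixed charges** Dong et al. (2020) and Cesar & Rogers (2021) analyze worst-case composition of exponential mechanisms. In Gaussian units, a step adds $\kappa^2/4$ to $\mu^2$. Jin & Dai (2025) study privacy amplification by the sign. Ertan et al. (2026) study sign releases under PAC privacy, which is a different notion.

**Charges that depend on the output** The sparse vector technique (see Dwork & Roth, 2014) pays only for threshold crossings. Gupta et al. (2010) control repeated exponential mechanisms through the sum of a record's realized nonnegative scores. Kaplan et al. (2021) charge records linearly at threshold crossings and then retire them.

The closest work is the target-charging technique of Cohen & Lyu (2023). It pays for a private step only when the output hits a target, for example when it differs from a guess. Our forecasts refine their guesses, and our second sample plays a role similar to their boundary wrapper. A hit costs the step's worst-case parameter, so a guess that is close but never exact brings no saving. Ghazi et al. (2025) give a general framework for output-dependent Rényi charges.

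**Charges that depend on the data** Feldman & Zrnic (2021) give each record its own budget. We take the retirement rule from them and from Kaplan et al. Their charge is fixed before the output is drawn, and is a worst case over the other records.

Per-instance privacy (Wang, 2019) does depend on the other records, but is not itself a DP guarantee. Papernot et al. (2018) and Redberg et al. (2023) sanitize or test such quantities through separate sensitivity analyses.

**Tools** Squared forecast errors are used as variance proxies in empirical Bernstein inequalities (Howard et al., 2021). We also use Skorokhod's embedding (see Durrett, 2019), which Morris & Strack (2019) applied to statistical experiments.

## 3. Main Results

### 3.1. Motivation: The Exposure of a Record

Removing $z$ tilts the law (1) by $e^{-u_t(z,\cdot)}$. For small κ, the resulting KL divergence is about half the variance of the score.

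**Definition 3.1 (Exposure).** The exposure of $z$ in a run is
$$V(z)=\sum_t\mathrm{Var}_{y\sim\pi_t}\big(u_t(z,y)\big).$$
Here $\pi_t$ is the law actually sampled, and the sum is over the steps in which $z$ takes part.

For DP-signLoSGD,
$$V(z)=\sum_{t,i}\frac{\Delta_{t,i}(z)^2}{4\cosh^2(x_{t,i}/2)}.\tag{2}$$
Worst-case accounting replaces every hyperbolic cosine by one. We would like to retire $z$ when (2) reaches a budget. However, $x_{t,i}$ depends on everyone, so one record could then change the retirement times of all the others.

### 3.2. Transform Exposure to an Observable Meter

We replace the variance by a statistic that depends only on $z$ and on published outputs.

**Definition 3.2 (Meters).**

- *Forecast meter.* Before step $t$, choose $c_t(z)\in[\inf_yu_t(z,y),\sup_yu_t(z,y)]$ as any function of $z$ and the past outputs. Charge
$$m_t(z)=\big(u_t(z,y_t)-c_t(z)\big)^2.$$
Put $b=\kappa^2$.
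- *Audit meter with rate $\eta\in(0,1)$.* With probability η, independently of everything else, draw and publish a second sample $y_t'$ from the same law. Charge
$$m_t(z)=\frac{1+\eta}{2\eta}\big(u_t(z,y_t)-u_t(z,y_t')\big)^2$$
on these steps, and zero on the others. Put $b=\kappa^2/\eta$.

In both cases $0\le m_t\le b$. Whatever law is sampled, the forecast charge has mean at least the variance of the score. The audit charge has mean exactly $1+\eta$ times that variance.

For signs, a forecast $\hat y\in[-1,1]$ gives the charge $\Delta^2(y-\hat y)^2/4$. The choice $\hat y=0$ recovers the fixed charge. If $\hat y$ is the previous sign of the same coordinate, a record pays $\Delta^2$ when the sign flips and nothing otherwise.

### 3.3. Proposed Method: The Metered Protocol

**Algorithm 1** (metered version $\mathcal W$ of $\mathcal A$, with budget $B$)

1. Set $M_0(z)=0$ for every record.
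2. For $t=1,\dots,T$:
   - Obtain $\nu_t$ and $u_t$ from $\mathcal A$, given $y_1,\dots,y_{t-1}$.
   - Let $D_t=\{z\in D:M_{t-1}(z)\le B\}$ be the active records.
   - Publish $y_t\sim\pi_t^{D_t}$, and the audit sample if there is one.
   - Set $M_t(z)=M_{t-1}(z)+m_t(z)$.

A record is *retired* once its meter exceeds $B$. The meters and the active set are not published. The extra work is at most one sample per step and two score evaluations per record, plus the computation of any forecasts.

### 3.4. Theoretic Analysis

The Gaussian statements use the following parameters:
$$0<\eta<\tfrac1{10},\quad 0<\zeta\le\tfrac12,\quad \kappa\le\eta,\quad b\le\frac{\eta^2B}{\log(2/\zeta)},\quad \mu^2=(1+7\eta)B.\tag{3}$$
The audit rate is this η. For fixed η, the condition on $b$ says that fixed charges would allow on the order of $\log(1/\zeta)$ steps.

**Privacy** The first theorem holds for all datasets, and however poor the forecasts are.

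**Theorem 3.3 (Privacy for any number of steps).** *Let $\mathcal A$ be an additive protocol of range κ.*

*(a) With a forecast meter and $0<\lambda<1/\kappa-1$, Algorithm 1 satisfies*
$$\alpha(\lambda)\le\frac{\lambda(\lambda+1)(B+\kappa^2)}{2\,(1-(\lambda+1)\kappa)}.$$

*(b) With either meter, under (3), Algorithm 1 is $(\epsilon,\delta_\mu(\epsilon)+\zeta)$-DP for every $\epsilon\ge0$. This guarantee covers the audit samples too.*

**Tightness** The audit meter wastes almost none of the budget. Below, $\mathcal A(D)$ and $\mathcal W(D)$ denote the laws of $(y_1,\dots,y_T)$, and $D-z$ is $D$ with one copy of $z$ removed.

**Theorem 3.4 (Tightness on each instance).** *Let $\mathcal A$ be an additive protocol of range κ. Use the audit meter, assume (3), and let $D$ have $n$ records.*

*(a) With probability at least $1-n\zeta$, every retired record has exposure greater than $(1-10\eta)\mu^2$.*

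*(b) Suppose that, under $\mathcal A(D)$, we have $\max_{z\in D}V(z)\le(1-10\eta)\mu^2$ with probability at least $1-\beta$. Then*
$$\mathrm{TV}\big(\mathcal W(D),\mathcal A(D)\big)\le\beta+n\zeta.$$
*Moreover, for every $z\in D$ and $\epsilon\ge0$,*
$$\mathrm{TV}\big(\mathcal W(D-z),\mathcal A(D-z)\big)\le e^\epsilon(\beta+n\zeta)+\delta_\mu(\epsilon)+\zeta.$$

*(c) Let $z\in D$ and $\mu'\ge\mu$. Suppose that, under $\mathcal A(D)$, we have $V(z)\ge(1+4\eta)\mu'^2$ with probability at least $1-\beta$. If an $(\epsilon,\delta)$-DP algorithm is within total variation $\beta'$ of $\mathcal A$ on both $D$ and $D-z$, then*
$$\delta\ge\delta_{\mu'}(\epsilon)-\beta-\zeta-(1+e^\epsilon)\beta'.$$

For fixed μ, the second bound in (b), optimized over ε, tends to zero with $\beta+n\zeta$. So (b) and (c) concern the same task: reproducing $\mathcal A$ on $D$ and its leave-one-out neighbors while remaining private everywhere. Up to the stated errors, this is possible below exposure $\mu^2$ and impossible above it. Part (c) applies to all algorithms, including those that do not use meters.

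**Remark 3.5.** Additivity cannot simply be dropped. Let every step release a slightly biased coin that indicates whether $|D|\ge2$. Datasets of sizes one and three have no leave-one-out leakage. Yet they can be two records apart, and a long transcript separates them almost perfectly.

**Minibatches** Now let each active record enter each batch independently with probability $q\in(0,1)$. Before step $t$, choose forecasts $\hat y_{t,i}\in[-1,1]$ from the earlier steps. After the whole sign vector is published, charge every active record, whether sampled or not,
$$U_t(z)=\sum_{i=1}^N\frac{\tilde g_{t,i}(z)^2}{C^2}\,(y_{t,i}-\hat y_{t,i})^2\in[0,4].$$
Retire the record when its total exceeds $T_0$.

**Theorem 3.6 (Metered DP-signLoSGD with Poisson sampling).** *Suppose that $|\Delta_{t,i}(z)|\le\kappa$ always. For an integer $\lambda\ge1$, put*
$$\Gamma=\sum_{j=2}^{\lambda+1}\binom{\lambda+1}{j}\frac{q^je^{j\kappa}}{(1-q)^{\lambda+j}}\Big(e^{j(j-1)/(8s^2)}-1\Big).$$
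*Then, for every $N$ and $T$,*
$$\alpha(\lambda)\le\frac{(T_0+4)\,\Gamma}{1-(\lambda+1)qe^\kappa-4\Gamma},$$
*provided the denominator is positive.*

One step of DP-SGD with noise multiplier $2s$ has moments (Mironov et al., 2019)
$$\alpha_G(\lambda)=\log\sum_{j=0}^{\lambda+1}\binom{\lambda+1}jq^j(1-q)^{\lambda+1-j}e^{j(j-1)/(8s^2)}.$$
Hence $\Gamma\le e^{(\lambda+1)\kappa}(1-q)^{-2\lambda-1}(e^{\alpha_G(\lambda)}-1)$. When $\lambda q$, $\lambda\kappa$ and $\alpha_G(\lambda)$ are small, a run of any length costs at most about $T_0+4$ steps of DP-SGD.

With $\hat y=0$ and $T\le T_0$, nobody is retired. The theorem therefore also covers the unmodified algorithm.

**Accuracy** Finally, consider other noises in one-dimensional full-batch signSGD with the forecast meter and budget $B$. Let ξ be symmetric, with distribution function $F$ and a continuous positive density.

Let $\delta_F^*(\epsilon,\kappa)$ be the least δ for which this algorithm is $(\epsilon,\delta)$-DP for all $T$, all forecasts, and all losses with $|\Delta|\le\kappa$. Define
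$$J=\sup_x\frac{F'(x)}{F(x)(1-F(x))}\in(0,\infty].$$

**Theorem 3.7 (Optimality of Logistic noise).** *For all $\kappa>0$ and $\epsilon\ge0$, we have $\delta_F^*(\epsilon,\kappa)\ge\delta_{J\sqrt B}(\epsilon)$. Moreover:*

*(a) For standard Logistic noise, $\delta_F^*(\epsilon,\kappa)\to\delta_{\sqrt B}(\epsilon)$ as $\kappa\to0$.*

*(b) If $\liminf_{\kappa\to0}\delta_F^*(\epsilon,\kappa)\le\delta_{\sqrt B}(\epsilon)$ for some ε, then*
$$\Pr[\mathrm{sign}(x+\xi)\ne\mathrm{sign}(x)]\ge\frac1{1+e^{|x|}}\quad\text{for all }x\ne0.$$
*Only standard Logistic noise gives equality everywhere.*

*(c) For Gaussian noise of any variance, $\delta_F^*(\epsilon,\kappa)=1$.*

## 4. Applications

We report no experiments. This section derives three consequences of the theorems.

### 4.1. Trainable Epochs

Consider full-batch DP-signLoSGD and a number $f\in(0,1)$. Suppose that, at every step, each record has squared gradient mass at most $fC^2$ on the coordinates with $|x_{t,i}|<\log(4/f)$.

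Since $1/(4\cosh^2(x/2))\le e^{-|x|}$, each step adds at most $f/(2s^2)$ to (2). The fixed charge is $1/(4s^2)$. Under (3), Theorem 3.4(b) therefore allows $(1-10\eta)/(2f)$ times as many steps, with the trajectory unchanged except with probability $n\zeta$. The algorithm does not need to know $f$.

### 4.2. Privacy from Compression

Suppose the signs are sent through a sequential lossless code, which assigns probability $r_{t,i}$ to the sign that occurs. Its ideal length is $\sum\log_2(1/r_{t,i})$ bits.

**Corollary 4.1.** *Run full-batch DP-signLoSGD without retirement, and halt as soon as the ideal code length exceeds $L$. Then Theorem 3.3 holds with $b=\kappa^2$ and $B=\kappa^2L\log(2)/2$.*

*Proof.* Use the mean of the code's predictive distribution as the forecast. By Pinsker's inequality, the charge is
$$\Delta^2(1-r)^2\le\tfrac12\kappa^2\log(1/r).$$
So every possible record is active at every executed step. The halted run is therefore a post-processing of Algorithm 1. ∎

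### 4.3. Many Samples from a Gibbs Posterior

Let $\ell(\theta,z)\in[0,1]$ be any loss and ν any prior. Let $\pi\propto\exp(-\kappa\sum_{z\in D}\ell(\theta,z))\,\nu$.

One sample from π is private (Wang et al., 2015). Fixed charges allow about $4\mu^2/\kappa^2$ samples, whatever $n$ is. Sharper bounds are known under global strong convexity (Gopi et al., 2022).

**Corollary 4.2.** *Under (3), Algorithm 1 with the audit meter is $(\epsilon,\delta_\mu(\epsilon)+\zeta)$-DP. Its output is within total variation $n\zeta$ of $T$ independent samples from π whenever*
$$T\kappa^2\max_{z\in D}\mathrm{Var}_\pi\big(\ell(\theta,z)\big)\le(1-10\eta)\mu^2.$$

*Proof.* Take $u_t=-\kappa\ell$. The left side is the largest exposure, so Theorems 3.3(b) and 3.4(b) apply with $\beta=0$. ∎

For example, let ν be uniform on a convex body of diameter one in $\mathbb R^d$. Suppose the losses of the records in $D$ are $G$-Lipschitz, and their average satisfies
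$$\bar\ell(\theta)-\bar\ell(\theta^*)\ge h\|\theta-\theta^*\|^2.$$

Put $E(\theta)=\kappa n(\bar\ell(\theta)-\bar\ell(\theta^*))$. Shrinking the body about $\theta^*$ by the factor $1/(1+G\kappa n)$ gives a set on which $E\le1$. Since $\mathrm{KL}(\pi\|\nu)\ge0$,
$$\mathbb E_\pi E\le-\log\int e^{-E}d\nu\le1+d\log(1+G\kappa n).$$
Consequently,
$$\mathrm{Var}_\pi\big(\ell(\theta,z)\big)\le G^2\,\mathbb E_\pi\|\theta-\theta^*\|^2\le\frac{G^2\,(1+d\log(1+G\kappa n))}{h\kappa n}.$$

Fix $d,G,h,\mu,\eta$, take $\zeta=n^{-2}$, and take κ as large as (3) permits. Corollary 4.2 then allows $\Omega(n/\log n)$ samples. At this same κ, fixed charges allow $O(\log n)$ samples, and at any fixed κ they allow $O(1)$. The losses need not be convex, and privacy does not depend on $G$ or $h$.

## 5. Discussion

**Logistic vs. Gaussian** A noisy sign has Fisher information $F'^2/(F(1-F))$. Two independent copies disagree with probability $2F(1-F)$. These quantities are proportional exactly when $F'\propto F(1-F)$, which is the Logistic equation. For Gaussian noise, a rare flip can carry arbitrarily much information. A related dependence on the horizon appears in the Gaussian sparse vector analysis of Zhu & Wang (2020).

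**The earlier moment bound** We do not use Theorem 3.5 of Jang et al. (2024), which asserts that $\alpha(\lambda)\le\lambda(\lambda+1)q^2/(50s^2)$. That bound fails.

Take $N=1$, one gradient equal to $C$, and all others zero. Then $\alpha(1)\ge\log(1+q^2\tanh^2(1/(2s)))$. The values $s=1$ and $q=0.01$ meet their hypothesis and give about $2.1\cdot10^{-5}$. The asserted bound is $4\cdot10^{-6}$.

**Limitations** The gain depends on the instance, and we claim no new minimax rate. If every sign is nearly a fair coin, Theorem 3.4(c) shows that the meter has nothing to recover beyond the individual gradient norms.

Tightness concerns the full transcript without secret subsampling. It does not concern the last iterate. Theorem 3.6 requires the gradients of all active records at every step, unless the fixed charge is used.

## 6. Conclusion

For additive exponential mechanisms of small range, per-instance privacy can be certified as worst-case privacy with vanishing relative loss. For signSGD, this replaces the number of steps by a weighted count of unpredicted signs. Logistic noise is the optimal noise for that count, in the sense of Theorem 3.7.

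**Future works** It remains open to prove an instance-tight theorem that credits the sampling noise of the other records. It would also be useful to have a meter that touches only the sampled records.

## A. Proof of Theorem 3.3

### A.1. Lemmas

**Lemma A.1 (Tilting).** *If $u$ has range at most κ and $\pi'\propto e^u\pi$, then*
$$e^{-\kappa}\,\mathrm{Var}_\pi u\le2\,\mathrm{KL}(\pi\|\pi')\le e^\kappa\,\mathrm{Var}_\pi u.$$

*Proof.* For $r\ge0$, let $\pi_r\propto e^{ru}\pi$. Its density with respect to π lies in $[e^{-r\kappa},e^{r\kappa}]$. Since $\mathrm{Var}\,u=\min_c\mathbb E(u-c)^2$,
$$e^{-r\kappa}\,\mathrm{Var}_\pi u\le\mathrm{Var}_{\pi_r}u\le e^{r\kappa}\,\mathrm{Var}_\pi u.\tag{4}$$
Taylor's formula for $r\mapsto\log\mathbb E_\pi e^{ru}$ gives $\mathrm{KL}(\pi\|\pi')=\int_0^1(1-r)\,\mathrm{Var}_{\pi_r}u\,dr$. Now apply (4). ∎

**Lemma A.2 (Concentration).** *Let $Z_t\ge0$ be adapted to $(\mathcal G_t)$, and let $a_t=\mathbb E[Z_t\mid\mathcal G_{t-1}]$. Suppose that $\mathbb E[Z_t^j\mid\mathcal G_{t-1}]\le j!\,b^{j-1}a_t$ for all integers $j\ge1$. Under (3), each of the inequalities*
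$$\sum_tZ_t\le\frac{\sum_ta_t}{1-\eta}+\eta B,\qquad\sum_tZ_t\ge(1-\eta)\sum_ta_t-\eta B$$
*fails with probability at most $\zeta/2$.*

*Proof.* Put $\gamma=\eta/b$. Summing the exponential series gives
$$\mathbb E[e^{\gamma Z_t}\mid\mathcal G_{t-1}]\le1+\gamma a_t/(1-\eta).$$
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E[e^{-\gamma Z_t}\mid\mathcal G_{t-1}]\le1-\gamma(1-\eta)a_t.$$
Hence $\exp(\gamma\sum(Z_t-a_t/(1-\eta)))$ and $\exp(\gamma\sum((1-\eta)a_t-Z_t))$ are supermartingales. Markov's inequality bounds each failure probability by $e^{-\eta^2B/b}\le\zeta/2$. ∎

The hypothesis holds in particular when $0\le Z_t\le b$.

**Lemma A.3 (Brownian clock).** *Let $Q$ and $P$ be laws of a finite sequence, with equivalent conditional laws $Q_t$ and $P_t$. Suppose that, for each history, $X_t=\log(dP_t/dQ_t)$ lies in an interval of length $2\kappa$.*

*Then a sequence with law $Q$ can be constructed together with durations $\tau_t\ge0$. These satisfy the moment hypothesis of Lemma A.2 with $a_t=2\,\mathrm{KL}(Q_t\|P_t)$ and any $b\ge\kappa^2$. Their sum $S$ satisfies, for all $\mu>0$ and $\epsilon\ge0$,*
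$$\delta_\mu(\epsilon)-\Pr[S<\mu^2]\le H_\epsilon(Q,P)\le\delta_\mu(\epsilon)+\Pr[S>\mu^2].\tag{5}$$

*Proof.* Let $Y$ be a Brownian motion with drift $-1/2$, started at zero. Then $e^Y$ is a martingale.

*Construction.* Given the history, $e^{X_t}$ has mean one under $Q_t$. As in Skorokhod's embedding, its law Λ is a mixture of the point mass at one and of mean-one laws on pairs $l<1<r$. The mixing measure on pairs is proportional to $(r-l)\Lambda(dl)\Lambda(dr)$.

Draw a component of this mixture. For the point mass, put $\tau_t=0$. Otherwise, continue $Y$ until its increment leaves $(\log l,\log r)$, and let $\tau_t$ be the time taken. By optional stopping, the increment has the law of $X_t$. Draw the next output from $Q_t$, conditionally on $X_t$ being this increment.

Each step uses fresh auxiliary randomness. By the strong Markov property, the outputs have law $Q$, and $dP/dQ=e^{Y_S}$. Let $\mathcal G_t$ be generated by the first $t$ outputs and durations.

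*Durations.* Start $Y$ anywhere in an interval of length at most $2\kappa$. Let τ be the exit time and $X$ the displacement at exit. Optional stopping gives $\mathbb E\tau=-2\,\mathbb EX$ and $\mathbb Ee^X=1$. Hoeffding's lemma gives $0\le\mathbb EX+\kappa^2/2$, so $\mathbb E\tau\le\kappa^2$ for every starting point.

Use the identity
$$\tau^j=j\int_0^\infty\mathbf 1\{\tau>r\}(\tau-r)^{j-1}dr.$$
The Markov property and induction on $j$ give $\mathbb E\tau^j\le j!\,\kappa^{2(j-1)}\,\mathbb E\tau$. Averaging over the mixture proves the moment bounds, with $a_t=-2\,\mathbb E_{Q_t}X_t=2\,\mathrm{KL}(Q_t\|P_t)$.

*Comparison.* Add all the auxiliary randomness to the Brownian filtration at time zero. Then $S$ is a finite stopping time. The process $\Psi_r=(1-e^{\epsilon+Y_r})_+$ is a submartingale with values in $[0,1]$, and
$$\mathbb E\Psi_S=H_\epsilon(Q,P),\qquad\mathbb E\Psi_{\mu^2}=\delta_\mu(\epsilon).$$
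Optional stopping gives $\mathbb E\Psi_{S\wedge\mu^2}\le\delta_\mu(\epsilon)\le\mathbb E\Psi_{S\vee\mu^2}$. The first variable equals $\Psi_S$ unless $S>\mu^2$. The last equals $\Psi_S$ unless $S<\mu^2$. This proves (5). ∎

### A.2. Proof of the Theorem

Fix two adjacent datasets, in either order, and let $z$ be the record in which they differ. Let $P$ and $Q$ be the laws of everything published.

A record's meter is a function of that record and the published history. It is defined even when the record is absent. Hence, given a common history, the two active sets agree apart from $z$.

If $z$ is inactive, the two conditional laws coincide. If it is active, the two sampling laws are tilts of one another by $\pm u_t(z,\cdot)$. On every transcript,
$$\sum_{t:\,z\text{ active}}m_t(z)\le B+b.\tag{6}$$

**Part (a).** For $|v|\le\kappa$, define
$$\varphi(v)=\lambda v-\log(1+\lambda-\lambda e^{-v}).$$
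The argument of the logarithm equals $e^{-v}(1+(\lambda+1)(e^v-1))$. It is positive because $(\lambda+1)\kappa<1$. We have $\varphi(0)=0$ and
$$\varphi'(v)=\frac{\lambda(\lambda+1)(1-e^{-v})}{1+\lambda(1-e^{-v})}=\frac{\lambda(\lambda+1)(e^v-1)}{1+(\lambda+1)(e^v-1)}.$$
Use the first form for $v\ge0$ and the second for $v<0$. Integration gives
$$\varphi(v)\le Kv^2,\qquad K=\frac{\lambda(\lambda+1)}{2\,(1-(\lambda+1)\kappa)}.$$

At an active step, $dP_t/dQ_t=ae^v$, where $v=\pm(u_t(z,\cdot)-c_t(z))$ and $a=\mathbb E_{P_t}e^{-v}$. Since $v^2=m_t(z)$,
$$\mathbb E_{P_t}\Big[\Big(\frac{dP_t}{dQ_t}\Big)^\lambda e^{-Km_t(z)}\Big]\le a^\lambda\,\mathbb E_{P_t}e^{\lambda v-\varphi(v)}=a^\lambda(1+\lambda-\lambda a)\le1.$$
The last expression is maximized at $a=1$.

Iterating over $t$ and using (6) gives $\mathbb E_P(dP/dQ)^\lambda\le e^{K(B+\kappa^2)}$.

**Part (b).** At an active step, the log-likelihood ratio of one sample lies in an interval $I$ of length κ that contains zero. That of two samples lies in $2I$, which contains $I$. So Lemma A.3 applies.

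Let $Z_t=m_t(z)\mathbf 1\{z\text{ active}\}$, and let $a_t$ be its conditional mean under $Q$. The expected number of samples in a step is $1$ for forecasts and $1+\eta$ for audits. The divergence of the step is this number times the divergence of one sample. Lemma A.1 and the mean properties of the meters therefore give
$$2\,\mathrm{KL}(Q_t\|P_t)\le e^\kappa a_t\le e^\eta a_t.$$

Condition (3) implies $b\le\eta^2B$. By Lemma A.2 and (6), except with probability $\zeta/2$,
$$\sum_ta_t\le\frac{(1+\eta+\eta^2)B}{1-\eta}.$$
Now apply Lemma A.2 to the durations. Except with total probability ζ,
$$S\le\Big(\frac{e^\eta(1+\eta+\eta^2)}{(1-\eta)^2}+\eta\Big)B\le(1+7\eta)B=\mu^2.$$
For the second inequality, the bracket is convex in η, equals $1$ at $\eta=0$, and is below $1.7$ at $\eta=1/10$. The upper bound in (5) completes the proof. ∎

## B. Proof of Theorem 3.4

**Part (a).** Fix $z\in D$. The conditional means of its charges while active sum to $(1+\eta)V(z)$. By Lemma A.2, except with probability $\zeta/2$, these charges total at most
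$$\frac{1+\eta}{1-\eta}\,V(z)+\eta B.\tag{7}$$
We have
$$(1+\eta)(1+7\eta)(1-10\eta)=1-2\eta-73\eta^2-70\eta^3\le(1-\eta)^2.$$
So if $V(z)\le(1-10\eta)\mu^2$, then (7) is at most $B$ and $z$ is not retired. A union bound over the records finishes the proof.

**Part (b).** Run $\mathcal A$ with audits and meters, but without retirement. This does not change the law of $(y_t)$.

Let $E$ be the set of audited transcripts on which some record of $D$ has a meter above $B$. The calculation in (a) applies to this run as well. It shows that $E$ has probability at most $\beta+n\zeta$ on $D$.

On any sub-multiset of $D$, the laws with and without retirement have the same restriction to the complement of $E$. They therefore give $E$ the same probability, and this probability bounds their total variation distance. This proves the first claim.

By Theorem 3.3(b), Algorithm 1 on $D-z$ gives $E$ probability at most $e^\epsilon(\beta+n\zeta)+\delta_\mu(\epsilon)+\zeta$. This proves the second claim.

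**Part (c).** Apply Lemma A.3 to $Q=\mathcal A(D)$ and $P=\mathcal A(D-z)$. By Lemma A.1, the conditional mean durations sum to at least $e^{-\kappa}V(z)\ge(1-\eta)V(z)$.

Since $B\le\mu'^2$, Lemma A.2 shows that, except with probability $\beta+\zeta$,
$$S\ge(1-\eta)^2V(z)-\eta B\ge(1+\eta-7\eta^2+4\eta^3)\,\mu'^2\ge\mu'^2.$$
By (5), $H_\epsilon(Q,P)\ge\delta_{\mu'}(\epsilon)-\beta-\zeta$. Moving each law by at most $\beta'$ in total variation changes $H_\epsilon$ by at most $(1+e^\epsilon)\beta'$. ∎

## C. Proof of Theorem 3.6

Fix a history at which the differing record $z$ is active, and condition on the rest of the batch. Let $Q$ and $P$ be the product laws of the signs without and with $z$ in the batch. Put
$$W=dP/dQ,\qquad R=1-q+qW,\qquad U=U_t(z).$$
Let $d=1-(\lambda+1)qe^\kappa$ and $\gamma=\Gamma/(d-4\Gamma)$. We claim that
$$\mathbb E_Q[R^re^{-\gamma U}]\le1\qquad\text{for }r\in\{\lambda+1,-\lambda\}.\tag{8}$$

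*Moments of $W$.* Let $\psi(x)=\log\mathbb E_Q\exp(x\sum_i\Delta_iy_i/2)$ and $v=\psi''(0)$. A mean squared error is at least the variance, so $\mathbb E_QU\ge4s^2v$.

Under each tilt, the coordinates remain independent. Using $\|\Delta\|_2\le1/s$, and applying (4) to each coordinate, we get
$$\psi''(x)\le\min\{1/(4s^2),\,e^{j\kappa}v\}\qquad(0\le x\le j).$$
Since $\psi(0)=0$, for integers $j\ge2$,
$$\log\mathbb E_QW^j=\psi(j)-j\psi(1)\le\frac{j(j-1)}{8s^2}\min\{1,\,e^{j\kappa}\,\mathbb E_QU\}.$$
Convexity gives $e^{cx}-1\le x(e^c-1)$ on $[0,1]$. Hence
$$\mathbb E_QW^j-1\le e^{j\kappa}\big(e^{j(j-1)/(8s^2)}-1\big)\,\mathbb E_QU.\tag{9}$$

*Moments of $R$.* The binomial theorem and (9) give $\mathbb E_QR^{\lambda+1}\le1+\Gamma\,\mathbb E_QU$.

Since $R\ge1-q$ and $\mathbb E_QR=1$, Taylor's theorem gives
$$\mathbb E_QR^{-\lambda}\le1+\binom{\lambda+1}2\frac{q^2}{(1-q)^{\lambda+2}}\big(\mathbb E_QW^2-1\big)\le1+\Gamma\,\mathbb E_QU.$$
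The last step uses only the term $j=2$ of Γ.

*The charge.* We have $R^{\lambda+1}\ge1-(\lambda+1)q$ and $R^{-\lambda}\ge1-\lambda qW$. Also, $U$ is a sum of nonnegative functions of single coordinates, so
$$\mathbb E_Q[WU]=\mathbb E_PU\le e^\kappa\,\mathbb E_QU.$$
Thus $\mathbb E_Q[R^rU]\ge d\,\mathbb E_QU$ for both values of $r$.

Since $0\le U\le4$,
$$1-e^{-\gamma U}\ge\frac{\gamma U}{1+4\gamma}=\frac{\Gamma U}d.$$
Therefore
$$\mathbb E_Q[R^re^{-\gamma U}]\le\mathbb E_QR^r-\frac\Gamma d\,\mathbb E_Q[R^rU]\le1,$$
which is (8).

*Composition.* The function $(a,a')\mapsto a^ra'^{\,1-r}$ is jointly convex for both values of $r$. So (8) remains true for the two conditional laws after averaging over the rest of the batch.

At steps where $z$ is inactive, the two laws coincide. Its charges while active total at most $T_0+4$. Iterating over the steps bounds the log-moment by $\gamma(T_0+4)$ in both directions. ∎

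## D. Proof of Theorem 3.7

Fix $x\in\mathbb R$ and $\eta\in(0,1)$, and put $p=F(x)$. We use linear losses, so that gradients are constant, and the forecast $\hat y=2p-1$. For small $h\in(0,\kappa]$, let
$$T=\Big\lfloor\frac{(1-\eta)B}{h^2p(1-p)}\Big\rfloor.$$

Let $D$ consist of $n$ records with $\Delta=x/n$. Choose $n$ so large that $|x|/n\le\kappa$ and $T(x/n)^2\le B$. These records are never retired. Let $D'$ add one record $z$ with $\Delta=h$.

On $D$, the signs are independent, and each is positive with probability $p$. On $D'$ without retirement, this probability is $F(x+h)$. In that run, the final meter of $z$ has mean tending to $(1-\eta)B$ as $h\to0$, and variance at most $Th^4\to0$. Retirement therefore changes the law by $o(1)$ in total variation.

Center the number of positive signs at $Tp$ and divide by $\sqrt{Tp(1-p)}$. By the central limit theorem, this statistic converges to $\mathcal N(0,1)$ on $D$ and to $\mathcal N(\mu',1)$ on $D'$, where
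$$\mu'=\sqrt{(1-\eta)B}\;\frac{F'(x)}{p(1-p)}.$$
Threshold tests give $\delta_F^*(\epsilon,\kappa)\ge\delta_{\mu'}(\epsilon)$. Letting $\eta\to0$ and taking the supremum over $x$ proves the first assertion.

**Part (a).** Standard Logistic noise has $J=1$, which gives the lower bound. For any fixed η and ζ, condition (3) holds once κ is small. Theorem 3.3(b) then gives the matching upper bound as $\eta,\zeta\to0$.

**Part (b).** Strict monotonicity of $\delta_\mu$ forces $J\le1$. The function $\log(F/(1-F))$ thus vanishes at zero and has derivative at most one. Hence $1-F(|x|)\ge1/(1+e^{|x|})$. By symmetry, the left side is the sign error. Equality for all $x$ determines $F$.

**Part (c).** For Gaussian noise, $F'(x)/(1-F(x))\to\infty$ as $x\to\infty$. Hence $J=\infty$, and the first assertion gives $\delta_F^*=1$. ∎
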